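\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\fin}{\hfill$\blacksquare$}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{Exponential variance reduction in random forests with uniform cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genuer proved that, with one predictor and independent uniform cuts, a forest has asymptotically at most three fourths of the variance of its trees. We show that the uniform position of the cuts is by itself enough to reduce variance, and that the gain compounds with the dimension. The cell to be cut, the direction of the cut and the stopping time may be chosen by any rule, using a separate sample or even the regression function. At every sample size, aggregation then reduces the variance by a factor exponential in the number of variables used by axis-parallel cuts. For oblique cuts the factor is exponential in the dimension, up to a boundary term. For stationary partitions with cells of any shape, the best universal factor is $2/3$ on the line and $(4/(3\sqrt3)+o(1))^d$ in dimension $d$. Finally, on the Lipschitz class, the best label-free tree needs $(2.216\ldots+o(1))^d$ times as many observations as the best label-free forest.

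\medskip\noindent
\textbf{Keywords:} {\sc Random forests, Non-parametric regression, Variance reduction, Random partitions.}
\end{abstract}

\section{Introduction}

A random forest \cite{Breiman} usually predicts far better than its trees, and the usual explanation is that averaging removes variance. Genuer \cite{Genuer} proved this for purely uniformly random forests, whose trees cut $[0,1]$ at independent uniform points. Trees and forests are then both rate-optimal on the Lipschitz class, and the forest has asymptotically at most $3/4$ of the variance of a tree. He asked for an extension to more complex forests under weaker hypotheses.

Much of the later theory explains the advantage of forests by their bias on smooth functions, and bounds their variance by that of one tree \cite{AG,MGS,OT}. A gain in variance is known for particular partitions. The factor is $(2/3)^d$ for shifted grids \cite{Scott} and $((4-4\log2)/3)^d$ for Mondrian forests \cite{CKU}. With midpoint or median cuts, drawing the variables at random gives logarithmic factors \cite{Biau,Klusowski,ABS}. Mei, Fan and Lv \cite{MFL} study the effect of feature subsampling on the covariance between trees. These results rest on computations with a specified law of the partition. They do not say what happens when the shape of the tree is optimized, possibly in the same way for all trees.

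We prove that no rule for choosing cells, directions and stopping times can prevent an exponential reduction of variance, as long as the position of each cut is uniform. The bounds hold pointwise, at every sample size, and without any smoothness assumption. We then find the optimal exponential rate for stationary partitions. Last, we compare the best forest with the best tree on the Lipschitz class, and determine the exponential order of the saving in observations.

Section~\ref{framework} gives the model. Section~\ref{trees} deals with trees and Section~\ref{forests} with forests. Section~\ref{conclusion} concludes, and all proofs are in Section~\ref{proofs}.

\section{Framework}\label{framework}

The learning set $\mathcal L_n$ consists of $n$ i.i.d. pairs $(X_i,Y_i)$ with
$$Y_i=s(X_i)+\eps_i .$$
We assume that:
\begin{itemize}
\item $X_i\in[0,1]^d$ has a density $\mu$ with $\Lambda=\sup\mu/\inf\mu<\infty$;
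\item $s$ is bounded and measurable;
\item $\eps_i$ is centered, independent of $X_i$, and has variance $\sigma^2\in(0,\infty)$.
\end{itemize}
We write $\mu(A)=\P(X_1\in A)$, $|A|$ for the volume of $A$, and $\omega_d$ for the volume of the unit ball. Norms and inner products of functions are those of $L^2(\R^d)$. We set
$$\varphi_A=\frac{\one_A}{\sqrt{|A|}},\qquad \ov(I,A)=\langle\varphi_I,\varphi_A\rangle^2=\frac{|I\cap A|^2}{|I|\,|A|}.$$

\section{Risk bounds for trees}\label{trees}

\subsection{Tree definition}

As in \cite{Genuer}, a tree is a regressogram on a random partition, recursive or not. Fix $x\in(0,1)^d$ and let $A$ be the leaf containing $x$. The tree predicts the mean of the $Y_i$ such that $X_i\in A$, or $0$ if there is none. We study two families of partitions, both independent of $\mathcal L_n$.

\medskip\noindent
\textbf{Trees with uniform cuts.} Start from $[0,1]^d$ and repeat the following two steps, a finite number of times almost surely.
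\begin{enumerate}
\item Either stop, or choose a current cell and a unit vector $\theta$.
\item Draw $z$ uniformly on the projection of this cell on $\theta$, and cut the cell along $\{y:\langle\theta,y\rangle=z\}$.
\end{enumerate}
Step 1 is arbitrary. It may depend on the previous cuts, on fresh randomness, and on any side information independent of $\mathcal L_n$, such as $s$ or a second sample. We condition on the side information throughout. This family contains the trees of \cite{Genuer} (see \cite[Model 3]{AG}) and Mondrian trees. It also contains trees whose variables, directions and depths are learned on held-out data.

\medskip\noindent
\textbf{Stationary trees.} Take a random partition of $\R^d$ into measurable cells of positive finite volume, with a translation invariant law, and intersect it with $[0,1]^d$. The cells need not be convex or connected.

\subsection{Variance of a tree}

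Let $\bar s_A$ and $\bar\eps_A$ be the means of the $s(X_i)$ and of the $\eps_i$ over $X_i\in A$, both being $0$ if $A$ contains no observation. The risk at $x$ is
$$\E[(\bar s_A-s(x))^2]+\E[\bar\eps_A^{\,2}]=B_1(x)+V_1(x)=\text{bias term}+\text{variance term}.$$
The fluctuation of the design is counted here in the bias. In the setting of \cite{Genuer}, this does not change the leading term of the variance.

For a deterministic set $A$, let $w(A)^2=\E[\bar\eps_A^{\,2}]$. Then $V_1(x)=\E[w(A)^2]$ for the random leaf. The next bound needs no condition on the number of observations per leaf.

\begin{prop}\label{corr}
For deterministic sets $A,A'\subset[0,1]^d$ of positive volume,
$$0\le\E[\bar\eps_A\bar\eps_{A'}]\le\Lambda\,w(A)w(A')\langle\varphi_A,\varphi_{A'}\rangle,\qquad w(A)^2\le\frac{2\sigma^2}{n\mu(A)}.$$
\fin
\end{prop}

Call the leaf \emph{small} if its diameter is less than the distance from $x$ to the boundary of the cube. For a stationary tree, the diameter is measured before intersecting with the cube. The share of the variance due to the other leaves is
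$$b(x)=\E[w(A)^2\one_{A\text{ not small}}]\,/\,V_1(x).$$
It is zero if the tree is grown until the leaf of $x$ is small.

\subsection{Risk bounds for a tree}

We also need the performance of the best possible tree. A \emph{label-free tree} is a regressogram computed from any subset of the observations, on any finite measurable partition. The subset and the partition may depend on $X_1,\dots,X_n$ and on independent randomness, but not on $s$ or the responses.

Take $\mu=1$ and fix $\sigma$. Let $\mathcal S$ be the class of $1$-Lipschitz functions, for the Euclidean norm, with $|s(0)|\le\sigma$. Let $n_T(\delta)$ be the least $n$ for which some label-free tree satisfies
$$\sup_{s\in\mathcal S}\E\int_{[0,1]^d}(\hat s-s)^2\le\delta^2.$$
In statements about sample sizes, $e^{o(d)}$ denotes a factor $R(\delta,d)$ such that $\limsup_{\delta\to0}|\log R(\delta,d)|=o(d)$ as $d\to\infty$.

\begin{prop}\label{besttree}
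$\displaystyle n_T(\delta)=\frac{\sigma^2}{\delta^{d+2}}\Big(\frac1{2\pi e}\Big)^{d/2}e^{o(d)}$.\fin
\end{prop}

This benchmark follows from standard quantization arguments. Tan, Agarwal and Yu \cite{TAY} use the same entropy bound for axis-parallel trees.

\section{Risk bounds for forests}\label{forests}

\subsection{Forest definition}

A forest is the mean of $q$ trees. They share $\mathcal L_n$ and the side information, and their partitions are i.i.d. Its risk at $x$ splits as before into a bias term $B_q(x)$ and a variance term $V_q(x)$. If $A$ and $A'$ are the leaves of $x$ in two of the trees, then
\begin{equation}\label{vq}
V_q(x)=\frac1qV_1(x)+\Big(1-\frac1q\Big)C(x),\qquad C(x)=\E[\bar\eps_A\bar\eps_{A'}].
\end{equation}
So $C(x)$ is the variance term of the infinite forest.

\subsection{Variance of a forest}

We begin with axis-parallel cuts. Each variable that the tree uses contributes a fixed factor, even if it is cut only once.

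\begin{theo}\label{axis}
Consider a tree with uniform axis-parallel cuts. If the branch leading to $x$ almost surely uses at least $m$ distinct variables, then for all $n$ and $d$,
$$C(x)\le\Lambda\Big(\frac{10}{11}\Big)^mV_1(x).$$
Suppose instead of uniformity that, given the past and the chosen cell and variable, the relative position of each cut has a density bounded by $M$. Then
$$C(x)\le\Lambda\exp\Big(-\frac m{288M^2}\Big)V_1(x).$$
\fin
\end{theo}

The second part covers thresholds selected among $M$ uniform candidates on the chosen variable, for instance by the CART criterion on held-out data.

With oblique cuts the leaves have no product structure, and each direction can be chosen to correct the outcome of earlier cuts. The gain is still exponential.

\begin{theo}\label{oblique}
There is a universal constant $c<1$ such that every tree with uniform cuts satisfies, for all $n$ and $d$,
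$$C(x)\le\Lambda\big(\sqrt{\rho_d}+\sqrt{b(x)}\big)^2V_1(x),\qquad\rho_d=\min\Big(\frac34,\ \frac4d,\ c^{\,d}\Big).$$
\fin
\end{theo}

For a uniform design and small leaves, Genuer's constant $3/4$ thus holds for every growing rule and in every dimension. The constant $c$ given by the proof is close to $1$, so $4/d$ is the better bound in moderate dimension.

\begin{rem}
The exponential order in Theorems~\ref{axis} and~\ref{oblique} cannot be improved, since the limiting factor of Mondrian forests is $(0.409\ldots)^d$ \cite{CKU}. Some hypothesis on the thresholds is necessary. Midpoint cuts along variables taken in a fixed order give identical trees, and then $C=V_1$.
\end{rem}

For stationary trees we can identify the best constant. Let $B$ be a Euclidean ball centered at the origin, and define
$$\kappa_d=\|\one_B*\one_B\|^2/|B|^3 .$$

\begin{theo}\label{stationary}
Let $\mu=1$.
\begin{enumerate}
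\item Every stationary tree satisfies, for all $n$,
$$C(x)\le\big(\sqrt{\kappa_d}+\sqrt{b(x)}\big)^2V_1(x).$$
If the cells are parallelepipeds, $\kappa_d$ can be replaced by $(2/3)^d$.
\item We have $\kappa_1=2/3$, $\kappa_d\le(4/(3\sqrt3))^d$, and $\kappa_d^{1/d}\to4/(3\sqrt3)=0.7698\ldots$
\item Take a uniformly shifted cubic grid or a Poisson--Voronoi partition, scaled by $h$, with $h\to0$ and $nh^d\to\infty$. Then $b(x)\to0$ and $C(x)/V_1(x)$ converges. The limit is $(2/3)^d$ for the grid and is at least $\kappa_d/32$ for the Voronoi partition.\fin
\end{enumerate}
\end{theo}

The bound is therefore attained on the line and for parallelepipeds. For general cells it is sharp within a factor $32$ in every dimension.

\subsection{Bias of a forest}

The noiseless part of the forest is a mean of $q$ copies of $\bar s_A$. Jensen's inequality gives $B_q(x)\le B_1(x)$, as in \cite{Genuer}.

\subsection{Risk bounds for a forest}

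Combining this with (\ref{vq}) gives the following bound.

\begin{cor}
Let $\rho$ be the factor of $V_1(x)$ in Theorem~\ref{axis}, \ref{oblique} or~\ref{stationary}. Under the hypotheses of that theorem, a forest of $q$ trees satisfies
$$\E[(\hat s(x)-s(x))^2]\le B_1(x)+(\rho+1/q)\,V_1(x).$$
\fin
\end{cor}

This compares a forest with its own trees, which randomization may have made worse than necessary. We now compare the best forest with the best tree. A \emph{label-free forest} is a finite average of label-free trees. Define $n_F(\delta)$ like $n_T(\delta)$, with forests in place of trees, and let
$$\beta=\max_{t>0}\frac{(1-e^{-t})^2}t=0.4072\ldots$$

\begin{theo}\label{bestforest}
$\displaystyle n_F(\delta)=\frac{\sigma^2}{\delta^{d+2}}\Big(\frac\beta{4\pi e}\Big)^{d/2}e^{o(d)}$. Consequently,
$$\frac{n_T(\delta)}{n_F(\delta)}=\Big(\frac2\beta\Big)^{d/2}e^{o(d)}=(2.216\ldots)^d\,e^{o(d)}.$$
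\fin
\end{theo}

Trees and forests have the same rate on the Lipschitz class, but their sample sizes differ by an exponential factor. The optimal order is reached by Voronoi trees built on subsamples, that is, by the bagged nearest neighbor rule \cite{BCG}.

\section{Conclusion}\label{conclusion}

The variance reduction found in \cite{Genuer} is the one-dimensional case of a general property. Random thresholds decorrelate trees at an exponential rate, whatever rule governs the rest of their construction. On the Lipschitz class, an exponential advantage remains when label-free trees and forests are both optimized.

Our results do not cover Breiman's original algorithm, whose thresholds are fully optimized on the responses that the leaves average. We have not tried to optimize the constants $10/11$ and $c$. We also leave open the exact worst-case factor for stationary partitions in a fixed dimension $d\ge2$.

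\section{Proofs}\label{proofs}

\subsection{Proof of Proposition~\ref{corr}}

Let $N_A$ count the points $X_2,\dots,X_n$ in $A$. The noises are independent and centered, so exchangeability gives
\begin{equation}\label{exact}
\E[\bar\eps_A\bar\eps_{A'}]=\sigma^2n\,\mu(A\cap A')\,\E\Big[\frac1{(1+N_A)(1+N_{A'})}\Big].
\end{equation}
In particular $w(A)^2=\sigma^2n\mu(A)\E[(1+N_A)^{-2}]$. By Cauchy--Schwarz, (\ref{exact}) is at most
$$w(A)w(A')\frac{\mu(A\cap A')}{\sqrt{\mu(A)\mu(A')}}\le\Lambda\,w(A)w(A')\langle\varphi_A,\varphi_{A'}\rangle.$$
The second claim follows from $(1+N)^{-2}\le2/((N+1)(N+2))$ and the binomial bound $\E[1/((N_A+1)(N_A+2))]\le(n\mu(A))^{-2}$.

\medskip
We record the consequence used in Theorems~\ref{axis} to~\ref{stationary}. Since $A$ and $A'$ are i.i.d., $C(x)\le\Lambda\|\E[w(A)\varphi_A]\|^2$. For any event $E$ determined by the partition, the triangle inequality gives
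\begin{equation}\label{master}
\sqrt{C(x)/\Lambda}\le\|\E[w(A)\varphi_A\one_E]\|+\E[w(A)^2\one_{E^c}]^{1/2}.
\end{equation}

\begin{lem}\label{test}
Each of the following conditions implies $\|\E[w(A)\varphi_A\one_E]\|^2\le\rho V_1(x)$.
\begin{enumerate}
\item[(i)] $\E[\one_E\langle f,\varphi_A\rangle^2]\le\rho\|f\|^2$ for all continuous $f\ge0$ with compact support.
\item[(ii)] $\E[\one_E\,\ov(I,A)]\le\rho^2$ for every possible value $I$ of the leaf.\fin
\end{enumerate}
\end{lem}

Under (i), Cauchy--Schwarz gives $\langle f,\E[w(A)\varphi_A\one_E]\rangle^2\le V_1(x)\rho\|f\|^2$. Such $f$ suffice to compute the norm of a nonnegative function. Under (ii), let $(A',E')$ be an independent copy of $(A,E)$. The squared norm is
$$\E[w(A)w(A')\langle\varphi_A,\varphi_{A'}\rangle\one_E\one_{E'}]\le V_1(x)\,\E[\one_E\,\ov(A',A)]^{1/2}\le\rho V_1(x).$$

\subsection{Proof of Proposition~\ref{besttree}}\label{proof-tree}

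\textbf{Lower bound.} Use the functions $s_j(y)=\sigma+y_j$, $1\le j\le d$, and condition on the design, the subset and the partition. Let $R(A)$ be the mean squared error over a cell $A$, averaged over $j$. If $A$ contains none of the observations used, then $R(A)\ge\sigma^2$. If it contains $N\ge1$ of them, then
$$R(A)\ge\frac{\operatorname{tr}\Sigma_A}d+\frac{\sigma^2}N,$$
where $\Sigma_A$ is the covariance matrix of the uniform law on $A$. Gaussian laws maximize entropy for a given covariance, so
\begin{equation}\label{entropy}
|A|\le(2\pi e)^{d/2}\sqrt{\det\Sigma_A}.
\end{equation}
Hence $\operatorname{tr}\Sigma_A/d\ge|A|^{2/d}/(2\pi e)$.

Suppose that the risk is at most $\delta^2<\sigma^2/2$. By Markov's inequality, the cells with $R(A)\le(1+1/d)\delta^2$ have expected total volume at least $1/(d+1)$. Each has volume at most $\sqrt e\,(2\pi e\delta^2)^{d/2}$ and contains at least $\sigma^2/(2\delta^2)$ observations. Therefore
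$$n\ge\frac{\sigma^2}{2\sqrt e\,(d+1)\,\delta^2(2\pi e\delta^2)^{d/2}}.$$

\noindent\textbf{Upper bound.} Extend $s\in\mathcal S$ by reflections to a $1$-Lipschitz function that is even and $2$-periodic in each variable. Its Fourier coefficients satisfy $\sum_\xi|\xi|^2|c_\xi|^2\le1$. Let $U$ be a spherically symmetric random vector, with first coordinate $U_1$. Parseval's identity gives
\begin{align}
\int_{[0,1]^d}\E[(s(y+hU)-s(y))^2]\,dy&\le h^2\,\E[U_1^2],\label{four1}\\
\int_{[0,1]^d}\big(\E[s(y+hU)]-s(y)\big)^2dy&\le h^2\sup_{\nu>0}\frac{(1-\E\cos\nu U_1)^2}{\nu^2}.\label{four2}
\end{align}
Indeed, both integrands are even in each variable, so each integral is a mean over a period.

By Rogers \cite{Rogers}, there are lattice coverings of $\R^d$ by equal balls with density $e^{o(d)}$. Since $\omega_d^{2/d}\sim2\pi e/d$, some lattice has a Voronoi cell of volume $1$ inside a ball of squared radius $r_d^2=(1+o(1))d/(2\pi e)$. Apply a uniform shift and a uniform orthogonal transformation to this tiling, and scale it by $h$.

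The approximation error of the regressogram is $\frac12\int\E[(s(y')-s(y))^2]dy$, where $y'$ is uniform in the cell of $y$. A boundary layer of width $2hr_d$ contributes $O(h^3)$ for fixed $d$. Elsewhere $y'=y+hU$, where $U$ is the difference of two independent uniform points of the randomly oriented cell. So $U$ is spherically symmetric and $\E|U|^2\le2r_d^2$. By (\ref{four1}), the approximation error is at most $h^2r_d^2/d+O(h^3)$.

The estimation error of a regressogram with $k$ cells is at most $k(2\sigma^2+9\|s\|_\infty^2)/n$ \cite[Proposition 2]{AG}. Here $k\sim h^{-d}$ and $\|s\|_\infty\le\sigma+\sqrt d$. Choose $h$ so that the first error is at most $(1-1/d)\delta^2$, then $n$ so that the second is at most $\delta^2/d$. This gives the claimed order.

\subsection{Proof of Theorem~\ref{axis}}

We check condition (ii) of Lemma~\ref{test}, with $E$ the sure event. Fix a box $I=\prod_jI_j\subset[0,1]^d$ containing $x$. Then $\ov(I,A)=\prod_j\ov(I_j,A_j)$, and each factor is at most $1$.

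When working on variable $j$, we rescale it so that $I_j=[0,1]$, and write $\ov(J)=\ov(I_j,J)$. Note that
$$\ov(J)\le\min\big(|I_j\cap J|,\ |I_j\cap J|/|J|\big).$$
Hence an interval $J\ni x_j$ with right endpoint $y$ satisfies
\begin{equation}\label{end}
\ov(J)\le\min(y,1/y).
\end{equation}
If $y$ is the left endpoint, the same bound holds with $1-y$ in place of $y$.

\medskip\noindent
\textbf{Uniform cuts.} For each $j$, draw in advance an i.i.d. uniform sequence giving the relative positions of the successive cuts on variable $j$ along the branch of $x$. It determines nested intervals $J_1\supset J_2\supset\cdots$ containing $x_j$. Let $S_j=\sup_{i\ge1}\ov(J_i)$.

Fix $t\in(1/2,1)$. By (\ref{end}), a cut outside $(1-1/t,1/t)$ produces an interval with $\ov\le t$. After a cut in $[1-t,t]$, all intervals have $\ov\le t$. So $S_j>t$ requires that the first cut falling in $(1-1/t,1/t)$ avoid $[1-t,t]$. Until that cut, the current interval contains $I_j$. The cut is therefore uniform on a subinterval of $(1-1/t,1/t)$ that contains $[1-t,t]$, and
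$$\P(S_j>t)\le1-\frac{2t-1}{2/t-1}=\frac{2(1-t^2)}{2-t}.$$
Integrating, we get
$$\E[S_j]\le\frac12+\int_{1/2}^1\frac{2(1-t^2)}{2-t}\,dt=\frac{13}4-6\log\frac32=0.817\ldots<\Big(\frac{10}{11}\Big)^2.$$
Let $j_1,\dots,j_m$ be the first $m$ distinct variables used on the branch. The index $j_i$ is chosen before its sequence is read. Given $j_1,\dots,j_i$ and the whole sequences of $j_1,\dots,j_{i-1}$, that sequence is thus still i.i.d. uniform. It follows that
$$\E[\ov(I,A)]\le\E[S_{j_1}\cdots S_{j_m}]\le(10/11)^{2m}.$$

\noindent\textbf{Bounded densities.} Put $\eta=1/(72M^2)$ and $g(\ell)=(3-1/\ell)_+$. Suppose that a side $J$ of length $\ell$ is cut, leaving $J'$. Expectations below are conditional on the past and on the chosen variable. We have
$$\int_0^\infty\big(\min(y,1/y)-1+\eta\big)_+dy=\frac{\eta^2}2-\log(1-\eta)-\eta\le\frac32\eta^2 .$$
The cut has density at most $M/\ell$, and $\ov(J')\le\ell$. So (\ref{end}) gives
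$$\E[(\ov(J')-1+\eta)_+]\le\frac{3M\eta^2}\ell\one_{\ell>1/2}.$$
Let $\zeta\le1/2$ be the relative distance from the cut to the nearer end of $J$. Then $|J'|\le(1-\zeta)\ell$ and $\E[\zeta]\ge1/(4M)$. If $\ell>1/2$, then $(1+\zeta)/\ell\le3$, whence $g(|J'|)\le g(\ell)-\zeta/\ell$. In all cases $g(|J'|)\le g(\ell)$. Therefore
$$H(J)=\max(\ov(J),1-\eta)+12M^2\eta^2g(|J|)$$
satisfies
$$\E[H(J')]\le1-\eta+12M^2\eta^2g(\ell)\le\min(H(J),\gamma),\qquad\gamma=1-\frac1{144M^2}.$$
Take the product of $H/\gamma$ over the sides of the current cell of $x$ that have already been cut. Each cut changes or creates at most one factor, so this product is a nonnegative supermartingale started at $1$. Since $H\ge\ov$ and the final product has at least $m$ factors, optional stopping gives $\E[\ov(I,A)]\le\gamma^m$. Finally, $\gamma^{m/2}\le\exp(-m/(288M^2))$.

\subsection{Proof of Theorem~\ref{oblique}}

Let $E$ be the event that the leaf is small. By (\ref{master}), it suffices to check one condition of Lemma~\ref{test} for each of the three terms in $\rho_d$. On $E$, the leaf does not meet the boundary of the cube. By convexity, it is then exactly the intersection of the half-spaces selected along its branch.

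\medskip\noindent
\textbf{The bound $c^d$.} The idea is that enclosing a given body tightly requires many cuts close to it, and each such cut has a comparable chance of passing through it.

Let $p(u)=\P(|\mathcal N(0,1)|\le u)$ and $\psi=-\log p$. By dominated convergence, there is a universal $\alpha\in(0,1)$ with
\begin{equation}\label{alpha}
8e\int_0^\infty(p(u)^{-\alpha}-1)\,du\le1 .
\end{equation}
Let $\theta_1,\theta_2,\dots$ be the directions of the cuts along the branch of $x$. Let $z_i$ be the distance from $x$ to the $i$-th hyperplane, and $A_t$ the cell after $t$ of these cuts. For a fixed $y\in[0,1]^d$, set $\Delta_i(y)=|\langle\theta_i,y-x\rangle|$ and
$$Q_t(y)=\one_{y\in A_t}\exp\Big(\alpha\sum_{i\le t}\psi\Big(\frac{z_i}{4e\Delta_i(y)}\Big)\Big),$$
where terms with $\Delta_i(y)=0$ are zero.

This process is a supermartingale. Indeed, suppose that $y\in A_t$, let $L$ be the width of $A_t$ in the next direction, and write $\Delta=\Delta_{t+1}(y)$. The next cut separates $y$ from $x$ with probability $\Delta/L$. By (\ref{alpha}), the conditional mean of $Q_{t+1}/Q_t$ is at most
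$$1-\frac\Delta L+\frac2L\int_0^\infty\Big(p\Big(\frac z{4e\Delta}\Big)^{-\alpha}-1\Big)dz\le1 .$$
So the final value $Q(y)$ satisfies $\E[Q(y)]\le1$.

Fix a convex body $I\subset[0,1]^d$ and put $D=I\cap A$. We now bound $\int_IQ$ from below, for a realization of the tree in $E$ with $|D|>0$. Let $Y$ be uniform on $D$, with covariance matrix $\Sigma_D$, and set $v_i^2=\theta_i^\top\Sigma_D\theta_i$.

The variable $\langle\theta_i,Y\rangle$ has a log-concave density. Such a density is bounded by the inverse of its standard deviation \cite[Lemma 5.5]{LV}. Hence $\Delta_i(Y)\ge v_i/4$ with probability at least $1/2$. Since $\psi$ is nonnegative and decreasing, Jensen's inequality gives
\begin{equation}\label{jensen}
\frac1{|D|}\int_DQ(y)\,dy\ge\Big(\prod_ip\Big(\frac{z_i}{ev_i}\Big)\Big)^{-\alpha/2}.
\end{equation}

We compare this product with the volume of the leaf by a Gaussian argument familiar from convex geometry \cite{Gluskin}. \v Sid\'ak's inequality \cite{Sidak} states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With $G\sim\mathcal N(0,e^2\Sigma_D)$, it gives
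$$\prod_ip\Big(\frac{z_i}{ev_i}\Big)\le\P\big(|\langle\theta_i,G\rangle|\le z_i\text{ for all }i\big)\le\P(x+G\in A).$$
Bounding the Gaussian density by its maximum and applying (\ref{entropy}) to $D$, we find
$$\P(x+G\in A)\le\frac{|A|}{(2\pi)^{d/2}e^d\sqrt{\det\Sigma_D}}\le\frac{|A|}{|D|}e^{-d/2}.$$
Together with (\ref{jensen}), this yields
$$\frac1{|I|}\int_IQ(y)\,dy\ge\frac{|D|}{|I|}\Big(\frac{|D|}{|A|}\Big)^{\alpha/2}e^{\alpha d/4}\ge\ov(I,A)\,e^{\alpha d/4}.$$
The resulting inequality is trivial if $|D|=0$. Taking expectations gives $\E[\one_E\,\ov(I,A)]\le e^{-\alpha d/4}$. This is condition (ii) with $\rho=c^d$ and $c=e^{-\alpha/8}$.

\medskip\noindent
\textbf{The bounds $4/d$ and $3/4$.} For a unit vector $u$, let $r(u)$ be the distance from $x$ to the boundary of the current cell in direction $u$. A cut either misses the corresponding segment or, given that it meets it, crosses it at a uniform point. So the successive ratios by which $r(u)$ decreases are the first terms of an i.i.d. uniform sequence. On $E$, it decreases at least once. The final value of $a(u)=\log(r(u)^d/d)$ then belongs to a Poisson process $\Pi_u$ of rate $1/d$ on $\R$, defined on an enlarged probability space.

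Let $f$ be as in condition (i), and set
$$f_u(v)=f\big(x+(vd)^{1/d}u\big),\qquad g_u(a)=e^{-a/2}\int_0^{e^a}f_u .$$
With $du$ the surface measure, polar coordinates give $|A|=\int e^{a(u)}du$ and $\int_Af=\int e^{a(u)/2}g_u(a(u))\,du$. By Cauchy--Schwarz,
$$\langle f,\varphi_A\rangle^2\le\int g_u(a(u))^2\,du .$$
Moreover $g_u'+g_u/2=e^{a/2}f_u(e^a)$, and $g_u$ vanishes at $\pm\infty$. Hence
$$\|f\|^2=\int\mathcal E(g_u)\,du,\qquad\mathcal E(g)=\int_\R\big(g'^2+g^2/4\big).$$
It remains to show that $\E[\sup_\Pi g^2]\le\min(4/d,3/4)\,\mathcal E(g)$, for $g\ge0$ in $H^1(\R)$ and $\Pi$ a Poisson process of rate $1/d$.

Bounding the supremum by the sum gives $d^{-1}\int g^2\le(4/d)\mathcal E(g)$.

For the other bound, increase the rate to $1$. Symmetric decreasing rearrangement of $g$ preserves the law of $\sup_\Pi g$ and does not increase $\mathcal E(g)$, by the P\'olya--Szeg\H o inequality \cite{LL}. So assume that $g$ is symmetric decreasing. The distance from $0$ to $\Pi$ is exponential with rate $2$. With $F(r)=\sqrt r\,g(-\log r)$, a change of variables gives
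$$\E[\sup_\Pi g^2]=2\int_0^1F^2,\qquad\mathcal E(g)=2\int_0^1F'^2-F(1)^2 .$$
Let $k=2/\sqrt3$. Since $F(r)^2/r\to0$ at $0$, integration by parts gives
$$0\le\int_0^1\big(F'(r)-k\cot(kr)F(r)\big)^2dr=\int_0^1F'^2-\frac43\int_0^1F^2-(k\cot k)F(1)^2 .$$
As $k\cot k=0.510\ldots>1/2$, we obtain $\E[\sup_\Pi g^2]\le\frac34\mathcal E(g)$.

\subsection{Proof of Theorem~\ref{stationary}}

\textbf{Part 1.} Translate $x$ to the origin. Let $Z(y)$ be the cell of $y$ in the partition of $\R^d$, and $Z=Z(0)$. We use the mass transport identity
$$\E\Big[\frac1{|Z|}\int_Z\Phi(Z-y)\,dy\Big]=\E[\Phi(Z)],\qquad\Phi\ge0 .$$
To check it, note that $Z=Z(y)$ for $y\in Z$, and that $Z(y)-y$ has the law of $Z$. The left side is thus $\int\E[\one_{-y\in Z}\Phi(Z)/|Z|]\,dy$, which is the right side.

Let $E$ be the event that the leaf is small. Since $\mu=1$, the weight $W=w(A)\one_E$ depends only on the volume and the diameter of $Z$. It is therefore unchanged when $Z$ is translated. Applying the identity to $\Phi(Z)=W\varphi_Z(u)$ for each $u$ gives
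$$\E[W\varphi_Z]=\E\Big[W\,\frac{\one_Z*\one_{-Z}}{|Z|^{3/2}}\Big].$$
The Riesz rearrangement inequality \cite{LL} states that $\int f_1\,(f_2*f_3)$ does not decrease when three nonnegative functions are replaced by their symmetric decreasing rearrangements. Maximizing over $\|f_1\|=1$ gives $\|\one_Z*\one_{-Z}\|^2\le\kappa_d|Z|^3$. Hence
$$\|\E[W\varphi_Z]\|^2\le\kappa_d\,\E[W]^2\le\kappa_dV_1(x),$$
and (\ref{master}) concludes. The ratio $\|\one_Z*\one_{-Z}\|^2/|Z|^3$ is affine invariant and equals $(2/3)^d$ for a cube, which gives the case of parallelepipeds.

\medskip\noindent
\textbf{Part 2.} Let $\xi$ be the first coordinate of a uniform point of the unit ball. The intersection of two equal balls consists of two caps, so
$$\kappa_d=d\,2^d\int_0^1r^{d-1}\,\P(|\xi|\ge r)^2\,dr .$$
This gives $\kappa_1=2/3$. For fixed $r\in(0,1)$, $\P(|\xi|\ge r)=(1-r^2)^{d/2}e^{o(d)}$. Since $\kappa_d\ge(2r)^d\,\P(|\xi|\ge r)^2$, the choice $r=1/\sqrt3$ gives $\liminf\kappa_d^{1/d}\ge4/(3\sqrt3)$. The upper bound follows from Beckner's sharp form of Young's inequality \cite{Beckner}:
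$$\|f*f\|_2^2\le\big(4/(3\sqrt3)\big)^d\|f\|_{4/3}^4 .$$

\noindent
\textbf{Part 3.} Now let $Z,Z'$ be independent cells of the origin before scaling, with one cell per unit volume on average. By (\ref{exact}), conditionally on these cells,
$$\frac{nh^d}{\sigma^2}\E[\bar\eps_A\bar\eps_{A'}]\to\frac{|Z\cap Z'|}{|Z||Z'|},\qquad\frac{nh^d}{\sigma^2}w(A)^2\to\frac1{|Z|}.$$
Once $h$ is less than the distance from $x$ to the boundary, Proposition~\ref{corr} and convexity give
$$\frac{nh^d}{\sigma^2}w(A)^2\le\frac{2(1+\operatorname{diam}Z)^d}{|Z|}.$$
This bound is integrable, because $Z$ is the volume-biased version of the typical cell, whose diameter has all moments in both examples. Also $\E[1/|Z|]=1$. By dominated convergence, $b(x)\to0$ and
$$C(x)/V_1(x)\to\|K\|^2,\qquad K=\E[\one_Z/|Z|].$$
For the grid, $K(u)=\prod_j(1-|u_j|)_+$, so $\|K\|^2=(2/3)^d$.

For the Voronoi partition, let $Z^\circ$ be the cell of a point added at the origin to the Poisson process. The Palm formula gives
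$$K(u)=\int\E\big[\one_{y,\,y+u\in Z^\circ}/|Z^\circ|\big]\,dy .$$
Write $t(y)=\omega_d|y|^d$. A point $y$ belongs to $Z^\circ$ when the ball with center $y$ and radius $|y|$ contains no Poisson point. So $y,y'\in Z^\circ$ means that a certain set of volume $v\le t(y)+t(y')$ is empty, which has probability $e^{-v}$. Given this event, the mean of $|Z^\circ|$ is at most
$$\int e^{-(t(z)-v)_+}dz=1+v\le e^v .$$
Jensen's inequality now gives $K\ge\phi*\phi$, with $\phi(y)=e^{-2t(y)}$.

The function $2\phi$ is the density of a uniform point in a centered ball of random volume $T/2$, where $T$ has density $te^{-t}$. Consider the density at $0$ of a sum of four independent uniform points in centered balls. It is nonincreasing in each radius, since the convolution of the other three densities is radially nonincreasing. It equals $\kappa_d/v$ when all four volumes are $v$. With $T_1,\dots,T_4$ independent copies of $T$, we get
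$$\|K\|^2\ge\phi^{*4}(0)\ge\frac{\kappa_d}8\,\E\Big[\frac1{\max_iT_i}\Big].$$
Finally $\E[\max_iT_i]\le3+4\E[(T-3)_+]=3+20e^{-3}<4$. Hence $\|K\|^2\ge\kappa_d/32$.

\subsection{Proof of Theorem~\ref{bestforest}}

\textbf{Upper bound.} For each subset of $k$ observations, take the regressogram on their Voronoi partition. It predicts the response of the nearest point of the subset. Average over all subsets. The result is a U-statistic of order $k$, so its variance is at most $k/n$ times that of its kernel \cite{Hoeffding}. This is at most $k(\sigma^2+(\sigma+\sqrt d)^2)/n$.

Put $h=k^{-1/d}$. The mean of the forest at $y$ is $\E[s(y+hU^y)]$, where $hU^y$ is the displacement to the nearest of $k$ uniform points. For fixed $d$, the second moment of $U^y$ is bounded uniformly in $y$ and $k$. For interior $y$, $U^y$ converges in law to a spherically symmetric vector $U$ such that $\omega_d|U|^d$ is standard exponential. It therefore converges in the Wasserstein distance $W_1$. By dominated convergence and (\ref{four2}), the integrated squared bias is at most
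$$h^2\sup_{\nu>0}\frac{(1-\E\cos\nu U_1)^2}{\nu^2}+o(h^2),$$
uniformly over $\mathcal S$.

As $d\to\infty$, $|U|^2/d\to1/(2\pi e)$ in mean. So $U_1$ converges in $W_1$ to $\mathcal N(0,1/(2\pi e))$. The functions $u\mapsto\cos(\nu u)/\nu$ are $1$-Lipschitz, so the supremum tends to
$$\sup_{\nu>0}\frac{(1-e^{-\nu^2/(4\pi e)})^2}{\nu^2}=\frac\beta{4\pi e}.$$
Choosing $h$ and $n$ as at the end of Section~\ref{proof-tree} gives the upper bound.

\medskip\noindent
\textbf{Lower bound.} A label-free forest has the form $\sum_iW_i(y)Y_i$. The weights are nonnegative, sum to at most $1$, and depend neither on $s$ nor on the noise. Suppose that its risk is at most $\delta^2$ on $\mathcal S$. Below, $X$ is an independent uniform point, $W_i=W_i(X)$, and $o(1)$ terms tend to $0$ as $d\to\infty$, uniformly in $n$ and $\delta$.

Let $t_*$ attain the maximum defining $\beta$. Fix $\lambda>1$ and put
$$r=\lambda\delta\sqrt{2d/\beta},\qquad\nu=\sqrt{2dt_*}/r,\qquad\text{so that}\quad\delta\nu=(1-e^{-t_*})/\lambda .$$
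Independently of everything else, draw a uniform orthonormal basis $(\theta_j)$ and independent uniform phases $\chi_j\in[0,2\pi]$. Define
$$F(y)=\sqrt{2/d}\,\sum_{j=1}^d\cos(\nu\langle\theta_j,y\rangle+\chi_j).$$
Then $\E[F(y)^2]=1$ and $\E[F(y)^4]\le3$. A coordinate of $\sqrt d\,\theta_1$ converges in total variation to a standard Gaussian variable, so uniformly in $y,y'$,
\begin{equation}\label{cov}
\E[F(y)F(y')]=\exp\big(-\nu^2|y-y'|^2/(2d)\big)+o(1).
\end{equation}

We first approximate $F$ by a function with Lipschitz constant close to $\nu$. Let
$$\mathcal G=\{y\in[0,1]^d:\ |F(y)|\le d^{1/4},\ |\nabla F(y)|\le(1+d^{-1/8})\nu\}.$$
The variable $|\nabla F(y)|^2/\nu^2$ is a mean of $d$ i.i.d. bounded variables with mean $1$. By Markov's and Chebyshev's inequalities, $\P(y\notin\mathcal G)=O(d^{-3/4})$.

The restriction of $F$ to $\mathcal G$ is $L\nu$-Lipschitz, with $L=1+d^{-1/8}+\sqrt2\,d^{-1/4}$. For two points at distance at least $2d^{1/4}/\nu$, this follows from the bound on $|F|$. For closer points it follows from Taylor's formula, since the Hessian of $F$ has operator norm at most $\nu^2\sqrt{2/d}$.

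Extend this restriction with the same Lipschitz constant by McShane's formula, and truncate it at $\pm d^{1/4}$. Call the result $\tilde F$, with $\tilde F=0$ if $\mathcal G$ is empty. For each $y$,
$$\E[(F(y)-\tilde F(y))^2]\le2\,\E[(F(y)^2+\sqrt d)\one_{y\notin\mathcal G}]=o(1).$$
For $\delta$ small enough, depending on $d$, the function $\tilde F/(L\nu)$ always belongs to $\mathcal S$. Applying the risk bound to it, and then Cauchy--Schwarz, gives
\begin{align*}
L\delta\nu+o(1)&\ge\E\Big[\Big(F(X)-\sum_iW_iF(X_i)\Big)^2\Big]^{1/2}\\
&\ge\E\Big[F(X)\Big(F(X)-\sum_iW_iF(X_i)\Big)\Big].
\end{align*}
By (\ref{cov}), the last expression is at least
$$1-e^{-t_*}-\E\Big[\sum_iW_i\one_{|X_i-X|\le r}\Big]-o(1).$$
The risk bound also gives $\sigma^2\E[\sum_iW_i^2]\le\delta^2$. By Cauchy--Schwarz, the expectation in the last display is thus at most $(\delta^2n\omega_dr^d/\sigma^2)^{1/2}$. We conclude that
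$$\Big(\frac{\delta^2n\omega_dr^d}{\sigma^2}\Big)^{1/2}\ge(1-e^{-t_*})\Big(1-\frac1\lambda\Big)-o(1).$$
Substituting the value of $r$ and using $\omega_d^{2/d}\sim2\pi e/d$ gives
$$n\ge\frac{\sigma^2}{\delta^{d+2}}\Big(\frac\beta{4\pi e}\Big)^{d/2}\lambda^{-d}e^{o(d)}.$$
Since $\lambda>1$ is arbitrary, the lower bound follows. The formula for $n_T/n_F$ then follows from Proposition~\ref{besttree}.

\end{document}
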